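# ON ADAPTIVE ESTIMATION OF A QUADRATIC FUNCTIONAL FOR MIXTURES OF POWER LAWS

Claude

*Autonomous unpublished manuscript*

Efromovich and Low (1996) showed that adaptive estimation of the squared norm of a signal in white noise costs a logarithmic factor when the Fourier coefficients decay like $j^{-\alpha}$ with $\alpha<3/4$. They argued that the loss is rare by drawing the coefficients at random, their basic example being a single power law. We ask what happens for sums of such random signals, when the number of components, their amplitudes and their exponents are all unknown.

If all exponents are at least $\alpha>1/2$, the minimax Bayes risk has exact order $n^{-1}+n^{-2\kappa(\alpha)}$, where $\kappa(\alpha)=(2/\pi)\arccos\tan(\pi/(8\alpha))$. The elbow thus moves from $3/4$ to $\pi/(4\arccos(1/3))=0.638\ldots$. Moreover, adaptation is free: one explicit estimator is rate optimal for every $\alpha$, including the elbow, and has the sharp constant above it. A modification also retains the optimal adaptive rates over hyperrectangles.

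*Key words and phrases.* Quadratic functional, adaptation, minimax Bayes risk, elbow phenomenon, harmonic measure.

**1. Introduction.** Consider the white noise model in sequence form,

$$Y_j=\theta_j+n^{-1/2}e_j,\qquad j=1,2,\dots,\tag{1.1}$$

where the $e_j$ are iid standard normal. We wish to estimate $F=\sum_j\theta_j^2$. Write $X_j=Y_j^2-n^{-1}$, and let $\hat F(n,J)=\sum_{j<J}X_j$ be the projection estimator with window size $J$.

The worst-case theory is well understood. Over the hyperrectangle $H(\alpha,Q)=\{\theta:|\theta_j|\le Qj^{-\alpha}\}$, the minimax mean-squared error has order $n^{-1}$ if $\alpha\ge3/4$. If $1/2<\alpha<3/4$, it has order

$$n^{-2\gamma(\alpha)},\qquad \gamma(\alpha)=(4\alpha-2)/(4\alpha-1).\tag{1.2}$$

See Donoho and Nussbaum (1990) and Fan (1991). Efromovich and Low (1996) found two obstacles to adaptation. An estimator that is rate optimal for a smoother class must lose the factor $(\ln n)^{\gamma(\alpha)}$ when $\alpha<3/4$. An estimator that is efficient for some $\alpha>3/4$ cannot have risk $O(n^{-1})$ at $\alpha=3/4$. Laurent and Massart (2000) and Cai and Low (2006) treated adaptation over Besov and $l_p$ bodies, and Klemelä (2006) obtained sharp adaptive constants.

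Efromovich and Low also took a Bayes point of view. If the $j^\alpha\theta_j$ are bounded and iid, the signal seldom falls where their estimator loses the logarithm, and the integrated risk has order (1.2). This raises two questions. Is (1.2) the best rate for signals of this kind? And can the logarithm still be avoided when such signals are added together, so that a weak rough component may hide behind many smoother ones?

A sum $\theta_j=\sum_m\sigma_mj^{-\alpha_m}\xi_{mj}$ with independent standardized $\xi_{mj}$ has variance $\sum_m\sigma_m^2j^{-2\alpha_m}$. This suggests the following class. Put $\|V\|_{\psi}=\inf\{s>0:Ee^{|V|/s}\le2\}$ and fix $D\ge4$. For $\alpha>1/2$, let $\mathscr M(\alpha,Q)$ consist of the priors $\Pi$ under which the $\theta_j$ are independent and

$$\tau_j^2:=E\theta_j^2=\int j^{-w}\,\mu(dw),\qquad \|\theta_j^2\|_\psi\le D\tau_j^2,\tag{1.3}$$

for some nonnegative measure $\mu$ on $[2\alpha,\infty)$ of mass at most $Q^2$. The class contains the Gaussian priors with these variances. For $D$ large enough it contains all the sums above with $\alpha_m\ge\alpha$, $\sum\sigma_m^2\le Q^2$ and $\xi_{mj}$ bounded by a given constant. We assume no separation between exponents and no lower bound on amplitudes. The minimax Bayes risk is

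$$R_n(\alpha,Q)=\inf_{\hat F}\ \sup_{\Pi\in\mathscr M(\alpha,Q)}E_\Pi(\hat F-F)^2 .$$

Define

$$\kappa(\alpha)=\frac2\pi\arccos\Big(\tan\frac{\pi}{8\alpha}\Big),\qquad \alpha^*=\frac{\pi}{4\arccos(1/3)}=0.638\ldots.\tag{1.4}$$

The function $\kappa$ is increasing and $\kappa(\alpha^*)=1/2$. We prove that

$$\begin{aligned}R_n(\alpha,Q)&\asymp n^{-2\kappa(\alpha)},&&1/2<\alpha\le\alpha^*,\\ R_n(\alpha,Q)&=(4Q^2\zeta(2\alpha)+o(1))\,n^{-1},&&\alpha>\alpha^*,\end{aligned}\tag{1.5}$$

where $\zeta$ is the Riemann zeta function. The improvement over (1.2) is a power of $n$ for every $\alpha<3/4$. At $\alpha=0.55$, for instance, $n^{-1/3}$ becomes $n^{-0.665\ldots}$. Our main result is that a single estimator, which uses none of $\alpha$, $Q$ and $D$, attains both lines of (1.5). Both obstacles to adaptation therefore disappear.

To our knowledge this problem has not been studied. Infinite superpositions of fractional Brownian motions were introduced by Maleki Almani and Sottinen (2021), and Mies and Podolskij (2023) estimate the parameters of finite superpositions of fractional stable motions. The closest analytic result is that of Brown and Grabovsky (2024), who find the exact exponent for extrapolating a completely monotone function from a fixed interval. Our $\tau_j^2$ is completely monotone in $\ln j$, but it is observed on a half-line, with a precision that varies by powers of $n$. Polyanskiy and Wu (2019) use complex analysis to locate elbows, with rates determined up to logarithmic factors, in problems of estimating the unseen. Harmonic measure is a classical tool in analytic continuation [Ransford (1995)], and it is combined with Chebyshev polynomials in a recent minimax study of extrapolation [arXiv:2612.45279]. Our proofs belong to this circle of ideas.

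Section 2 contains the lower bound and Section 3 the adaptive estimator. In Section 4 we protect the estimator against signals outside the model and interpret $\kappa$. The theorems are proved in Section 5.

**2. Lower bounds for mixtures of power laws.** Throughout, $\ell=\ln n$ and $\rho(z)=e^{(z-1)^2}$. Both the least favorable priors and the estimator are built from one map. For $a>1/2$ set $b=2a+1/2$ and

$$Z_a(z)=\frac{\sin(\pi(2z-1)/(8a))}{\cos(\pi/(8a))},\qquad W_a(z)=\frac2\pi\arccos Z_a(z).\tag{2.1}$$

We use the principal branch on the slit strip

$$\Omega_a=\{z:1/2<\operatorname{Re}z<b\}\setminus[2a,b).$$

Note that $W_a(1)=\kappa(a)$.

THEOREM 2.1. *Let $\alpha>1/2$ and $Q>0$. There is a $c>0$ such that, for all large $n$,*

$$R_n(\alpha,Q)\ge c\,n^{-2\kappa(\alpha)}.\tag{2.2}$$

*This remains true if $\mathscr M(\alpha,Q)$ is restricted either to its Gaussian members or to its members supported on $H(\alpha,Q)$. In addition,*

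$$\liminf_{n\to\infty} nR_n(\alpha,Q)\ge4Q^2\zeta(2\alpha).\tag{2.3}$$

The proof of (2.2) perturbs $\mu$ by a small multiple of the oscillating density

$$\nu(w)=\frac{\rho(w)}{\pi}\sin\Big(\frac{2\ell}{\pi}\operatorname{arccosh}Z_\alpha(w)\Big),\qquad 2\alpha\le w\le2\alpha+\tfrac12 .\tag{2.4}$$

The amplitude of this perturbation does not shrink with $n$, yet it cannot be reliably detected. It changes the energy at high frequencies by an amount of order $n^{-\kappa(\alpha)}$.

**3. An adaptive extrapolation estimator.** For $1/2<a\le1$ put

$$P_a(z)=\cosh(\ell W_a(z)).$$

Since $W_a$ only changes sign across the slit, $P_a$ is analytic on the whole strip. Like a Chebyshev polynomial, it is bounded by $1$ on the slit and grows rapidly to the left of it. Let $\int_{(\sigma)}$ denote the upward integral along $\operatorname{Re}z=\sigma$. Define the real functions

$$\begin{aligned}k_a(x)&=\frac1{2\pi i}\int_{(1/2)}P_a(z)\rho(z)x^{z-1}\,dz,\\ h_a(x)&=\frac1{2\pi i\,P_a(1)}\int_{(1/2)}P_a(z)\rho(z)x^{z-1}\,\frac{dz}{1-z},\end{aligned}\tag{3.1}$$

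and the statistics

$$T_a=\sum_{j\ge1}h_a(j)X_j,\qquad S_a=\sum_{j\ge1}k_a(j)X_j.\tag{3.2}$$

The weights are square summable by Lemma 5.3, so both series converge almost surely. The function $h_a$ passes from $1$ at the origin to $0$ at infinity. Thus $T_a$ may be viewed as a signed average of projection estimators, in the manner of Richardson extrapolation. It is the estimator we would use if $\alpha=a$ were known, while $S_a$ measures its bias.

Let $n\ge8$, and let $\mathscr A_n$ be the set of integer multiples of $1/\ell$ in $(1/2,1]$. Define

$$\hat a=\max\{a\in\mathscr A_n:\ a+1/\ell\in\mathscr A_n,\ S_{a+1/\ell}\le\ell^2\},\qquad \hat F_n=T_{\hat a},\tag{3.3}$$

with $\hat a=\min\mathscr A_n$ if the set is empty. Finally, let

$$\Lambda_n=2n^{-1/2}\sum_j\theta_je_j$$

be the usual linear term in the error of an efficient estimator.

THEOREM 3.1. *For every $1/2<\alpha\le3/4$ and $Q>0$ there is a $C=C(\alpha,Q,D)$ such that, for all large $n$,*

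$$\sup_{\Pi\in\mathscr M(\alpha,Q)}E_\Pi(\hat F_n-F-\Lambda_n)^2\le Cn^{-2\kappa(\alpha)}.\tag{3.4}$$

COROLLARY 3.1. *The relations* (1.5) *hold, and for every $Q>0$,*

$$\frac{\sup_{\Pi\in\mathscr M(\alpha,Q)}E_\Pi(\hat F_n-F)^2}{R_n(\alpha,Q)}=\begin{cases}1+o(1),&\text{if }\alpha>\alpha^*,\\ O(1),&\text{if }1/2<\alpha\le\alpha^*.\end{cases}\tag{3.5}$$

*If $\alpha>\alpha^*$, then $nE_\Pi(\hat F_n-F)^2-4E_\Pi F\to0$ uniformly over $\mathscr M(\alpha,Q)$.*

To obtain the corollary, observe that $nE_\Pi\Lambda_n^2=4E_\Pi F\le4Q^2\zeta(2\alpha)$. If $\alpha\le\alpha^*$, then $n^{-1}\le n^{-2\kappa(\alpha)}$, and (3.4) matches (2.2). If $\alpha>\alpha^*$, apply (3.4) at $\min(\alpha,3/4)$, which is allowed because the classes decrease in $\alpha$. The bound is then $o(n^{-1})$, and (2.3) completes the argument.

REMARK 3.1. The rule (3.3) descends from Lepskii (1990). The idea of selecting with one statistic and then estimating with less smoothing is taken from Efromovich and Low (1996). The new point is that a step of $1/\ell$, which changes the rate only by a constant factor, absorbs the whole threshold $\ell^2$. Because $\mu\ge0$, components with $w<2a$ cannot cancel in $S_a$. Their contribution grows very fast with $a$, because $W_a$ has a square-root singularity at the tip of the slit.

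**4. Discussion.**

4.1. *Protection against arbitrary signals.* The estimator $\hat F_n$ extrapolates, so one may worry about signals that do not obey (1.3). It can be safeguarded by confining it to an interval around an adaptive projection estimator.

Fix $\alpha_0\in(1/2,3/4]$ and put $C_0=(1-2^{1-2\alpha_0})^{-1}$. Let $\mathscr J$ be the set of powers of two in $[n^{1/2},n^2]$, and write

$$s_J=(J\ell)^{1/2}/n,\qquad \hat I_J=\sum_{J\le j<2J}X_j.$$

For a constant $K\ge4$, let $\hat J$ be the smallest $J\in\mathscr J$ such that $\hat I_{J'}\le2Ks_{J'}$ for all $J'\ge J$ in $\mathscr J$. If there is none, let $\hat J=\max\mathscr J$. Define $\tilde F_n$ as the point nearest to $\hat F_n$ in the interval

$$\big[\hat F(n,\hat J)-60C_0Ks_{\hat J},\ \hat F(n,\hat J)+60C_0Ks_{\hat J}\big].\tag{4.1}$$

THEOREM 4.1. *Let $K$ be a sufficiently large absolute constant. Then $\tilde F_n$ satisfies* (3.4) *for all $\alpha\in[\alpha_0,3/4]$ and $Q>0$. Moreover, for all $1/2<\alpha\le1$, $Q>0$ and large $n$,*

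$$\sup_{\theta\in H(\alpha,Q)}E_\theta(\tilde F_n-F-\Lambda_n)^2\le C\,(n^{-2}\ln n)^{\gamma(\alpha)}.\tag{4.2}$$

Over hyperrectangles, then, $\tilde F_n$ has the optimal adaptive rate of Efromovich and Low for $\alpha<3/4$ and is efficient for $\alpha>3/4$. At the same time it satisfies (3.5) for all $\alpha\ge\alpha_0$. At the single value $\alpha=3/4$, the bound (4.2) exceeds $n^{-1}$ by $(\ln n)^{1/2}$, whereas their estimator loses only a factor of arbitrarily slow growth.

4.2. *Meaning of the exponent.* By Lemma 5.1, $\kappa(\alpha)$ is the harmonic measure of the line $\operatorname{Re}z=1/2$ in $\Omega_\alpha$, seen from $z=1$. Each part of this picture has a statistical role. The point $1$ is the pole in $E_\Pi F=\int\zeta\,d\mu$. The left line accounts for the observation noise, and the right line for the fluctuation of $\theta_j^2$ about $\tau_j^2$. The slit consists of the permitted exponents.

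If the slit is thickened to the half-plane $\operatorname{Re}z\ge2\alpha$, the harmonic measure becomes $(2\alpha-1)/(2\alpha-1/2)=\gamma(\alpha)$. So the classical exponent and the new one are values of the same quantity for two different domains. We have not determined the sharp constant for $\alpha\le\alpha^*$.

**5. Proofs.** Below, $c$ and $C$ are positive constants that may depend on $\alpha,Q,D$ (and on $\alpha_0$ and $K$ in the last proof). They do not depend on $n$, $\Pi$ or $a\in(1/2,1]$. We take $n$ large where needed. Set $U_a=\operatorname{Re}W_a$, and put $U_a(w)=0$ for real $w\ge2a$.

LEMMA 5.1. *Let $a>1/2$.*

(i) *$W_a$ is analytic in $\Omega_a$. The function $U_a$ extends continuously to the closed strip, with value $1$ on the left line and $0$ on the slit and the right line.*

(ii) *On the closed strip,*

$$\frac{2a-\operatorname{Re}z}{2a-1/2}\le U_a(z)\le\frac{b-\operatorname{Re}z}{2a}.\tag{5.1}$$

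*Furthermore,*

$$\gamma(a)<\kappa(a)<1-1/(4a).\tag{5.2}$$

(iii) *$P_a$ is analytic near the closed strip, and $|P_a|\le n^{U_a}$ on that strip. Also $P_a\ge n^{U_a}/2$ on $[1,2a]$, and $P_a(b+iy)=P_a(b-iy)$ for real $y$.*

(iv) *If $1\le w<2a\le2$, then $\partial U_a(w)/\partial a\ge c(2a-w)^{-1/2}$. In particular, $\kappa'\ge c$ on $(1/2,1]$.*

PROOF. Let $\varphi=\pi/(8a)$ and write $(2z-1)\varphi=x+iy$, so that $0\le x\le\pi/2$. Then

$$Z_a(z)\cos\varphi=\sin x\cosh y+i\cos x\sinh y.$$

Hence $\operatorname{Re}Z_a\ge0$, with equality on the left line, and $Z_a\in[1,\infty)$ exactly on the slit and the right line. The function $\arccos$ is analytic off $(-\infty,-1]\cup[1,\infty)$. Its real part lies in $[0,\pi/2]$ on the right half-plane and equals $\pi/2$ on the imaginary axis. Also $\arccos(Z\pm i0)=\mp i\operatorname{arccosh}Z$ for $Z\ge1$. This gives (i).

The inequalities (5.1) hold on $\partial\Omega_a$. They extend to $\Omega_a$ by the Phragmén–Lindelöf principle for bounded harmonic functions. They are strict in $\Omega_a$, since $U_a$ differs from both affine functions on the slit. Taking $z=1$ gives (5.2).

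Because $\cosh$ is even, $\cosh((2\ell/\pi)\arccos Z)$ is continuous across $[1,\infty)$. By Morera's theorem it is analytic off $(-\infty,-1]$. The rest of (iii) follows because $|\cosh v|\le e^{|\operatorname{Re}v|}$, $W_a$ is real on $[1,2a]$, and $Z_a(b+iy)=Z_a(b-iy)$.

In (iv) we have $\pi/8\le\varphi<\pi/4$, $\varphi\le x\le\pi/2-\varphi$ and $\tan\varphi\le Z\le1$, where $Z=Z_a(w)$. Therefore

$$\partial Z/\partial\varphi=(2w-1)\cos x/\cos\varphi+Z\tan\varphi$$

lies between two positive absolute constants, and so does $-\partial Z/\partial a$. Since $Z=1$ at $a=w/2$, it follows that $1-Z\le C(2a-w)$. Now use

$$\partial U_a(w)/\partial a=(2/\pi)(-\partial Z/\partial a)(1-Z^2)^{-1/2}.\qquad\square$$

LEMMA 5.2. *Let $A(s)=\int g(y)e^{iys}\,dy$, where $|g(y)|\le Ne^{-y^2}$. Then $|A|+|A'|\le CN$ and $\sum_{j\ge1}|A(\ln j)|^2/j\le CN^2$.*

PROOF. The first claim is immediate. The interval $[\ln j,\ln(j+1)]$ has length $\delta\in[1/(2j),1]$. With integrals taken over this interval,

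$$|A(\ln j)|^2\le\delta^{-1}\int|A|^2+2\int|AA'|.$$

Multiply by $\delta$ and sum over $j$. The series in the lemma is then at most $C\int_{\mathbb R}(|A|^2+|A'|^2)$, and Plancherel's theorem applies. □

PROOF OF THEOREM 2.1. Take $a=\alpha$ and $J=\lceil n^{1/(2\alpha)}\rceil$, and put $d_j=\int_{2\alpha}^b j^{-w}\nu(w)\,dw$. We first show that

$$\sum_{j<J}j^{4\alpha}d_j^2+n^2\sum_{j\ge J}d_j^2\le C,\tag{5.3}$$

$$\sum_{j\ge J}d_j=n^{-\kappa(\alpha)}+O(n^{-1+1/(4\alpha)}).\tag{5.4}$$

Let $g=n^{-W_\alpha}\rho$ on $\Omega_\alpha$. It is continuous up to the boundary when the two sides of the slit are distinguished. We have $|g|\le|\rho|$ everywhere and $|g|=|\rho|/n$ on the left line. On the slit, (2.4) gives

$$g(w+i0)-g(w-i0)=2\pi i\,\nu(w).$$

Let $f(z)$ be either $j^{-z}$ or $J^{1-z}/(z-1)$. The positively oriented boundary of $\Omega_\alpha$ runs to the right along the upper side of the slit. Since $\rho$ decays rapidly on vertical lines, the residue theorem gives

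$$\int_{2\alpha}^bf\nu\,dw=\operatorname*{Res}_{z=1}(fg)+\frac1{2\pi i}\int_{(1/2)}fg\,dz-\frac1{2\pi i}\int_{(b)}fg\,dz.\tag{5.5}$$

For $f(z)=j^{-z}$ there is no residue. Thus

$$d_j=j^{-1/2}\big[n^{-1}A_1(\ln j)+j^{-2\alpha}A_2(\ln j)\big],$$

where $A_1$ and $A_2$ satisfy Lemma 5.2 with $N=C$. The weight of $d_j^2$ in (5.3) is $\min(j^{4\alpha},n^2)$, so (5.3) follows.

For $f(z)=J^{1-z}/(z-1)$ the residue is $g(1)=n^{-\kappa(\alpha)}$. The two line integrals are $O(J^{1/2}/n)$ and $O(J^{1/2-2\alpha})$. On the slit, $\sum_{j\ge J}j^{-w}=f(w)+O(J^{-2\alpha})$ and $|\nu|\le C$. This proves (5.4).

Choose $\varepsilon>0$, independent of $n$, with $\varepsilon|\nu|\le Q^2/4$. Define measures on $[2\alpha,b]$ by

$$\mu_\pm=\tfrac12Q^2\delta_{2\alpha}+\big(\tfrac12Q^2\pm\varepsilon\nu(w)\big)\,dw.$$

They are nonnegative and have mass at most $7Q^2/8$. The corresponding variances satisfy

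$$\tau_{j,+}^2-\tau_{j,-}^2=2\varepsilon d_j,\qquad p_{j,\pm}:=\tau_{j,\pm}^2/(Q^2j^{-2\alpha})\in[1/2,7/8].$$

We define $\Pi_\pm$ in two ways. In the first, $\theta_j$ is $N(0,\tau_{j,\pm}^2)$. In the second, $\theta_j$ is symmetric, with $|\theta_j|=Qj^{-\alpha}$ with probability $p_{j,\pm}$ and $\theta_j=0$ otherwise. Both versions satisfy (1.3) with $D=4$, and the second is supported on $H(\alpha,Q)$.

Reveal $\theta_1,\dots,\theta_{J-1}$ to the statistician. The Kullback–Leibler divergence between the two laws of the enlarged data is the sum of the divergences for $\theta_j$, $j<J$, and for $Y_j$, $j\ge J$. We claim that these terms are at most $C\varepsilon^2j^{4\alpha}d_j^2$ and $C\varepsilon^2n^2d_j^2$, respectively.

In the Gaussian case this holds because centered normal laws with variance ratio $x\in[1/2,2]$ have divergence at most $(x-1)^2$. In the second case we bound each term by the $\chi^2$ divergence. For $j<J$ this is at most $C(p_{j,+}-p_{j,-})^2$, as required. For $j\ge J$ put $v^2=nQ^2j^{-2\alpha}\le Q^2$. The density of $n^{1/2}Y_j$ with respect to $N(0,1)$ is $1-p_{j,\pm}+p_{j,\pm}L$, where $L(y)=e^{-v^2/2}\cosh(vy)$. Under $N(0,1)$ we have $EL=1$ and $EL^2=\cosh(v^2)$, as in Lemma 5.1 of Efromovich and Low (1996). The $\chi^2$ divergence is therefore at most

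$$8(p_{j,+}-p_{j,-})^2(\cosh(v^2)-1)\le C\varepsilon^2n^2d_j^2.$$

This proves the claim.

By (5.3) and Pinsker's inequality, we can fix $\varepsilon$ so small that the two laws are within $1/2$ in total variation. Given an estimator $\hat F$, regard $\hat F-\sum_{j<J}\theta_j^2$ as an estimator of the number $\sum_{j\ge J}\tau_{j,\pm}^2$. By Le Cam's two-point bound, its mean-squared error under one of the two priors is at least $(2\varepsilon\sum_{j\ge J}d_j)^2/8$. Under either prior,

$$\operatorname{Var}\Big(\sum_{j\ge J}\theta_j^2\Big)\le CJ^{1-4\alpha}\le Cn^{-2+1/(2\alpha)}.$$

Together with (5.4), this yields

$$\max_\pm\big[E_{\Pi_\pm}(\hat F-F)^2\big]^{1/2}\ge cn^{-\kappa(\alpha)}-Cn^{-1+1/(4\alpha)}.$$

Now (2.2) follows from (5.2).

For (2.3), take the centered Gaussian prior with $\tau_j^2=Q^2j^{-2\alpha}$. Given the data, the $\theta_j$ are independent normal variables with variances $v_j=\tau_j^2/(1+n\tau_j^2)$. The Bayes risk is

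$$E\operatorname{Var}(F\mid Y)=\sum_j\big[4(\tau_j^2-v_j)v_j+2v_j^2\big].$$

Since $nv_j\to1$ for each $j$, Fatou's lemma gives (2.3). □

For the upper bounds we use Bernstein's inequality in the following form [Vershynin (2018), Theorem 2.8.1; infinite sums follow by passing to the limit].

PROPOSITION 5.1. *Let $V_j$ be independent with $\|V_j\|_\psi\le v_j$ and $v^2=\sum v_j^2<\infty$. Put $V=\sum(V_j-EV_j)$. Then, with absolute constants,*

$$\Pr(|V|\ge x)\le2\exp\{-c\min(x^2/v^2,\ x/\max_jv_j)\},\qquad x>0.$$

*In particular, $\Pr(|V|\ge xv)\le2e^{-cx}$ for $x\ge1$, and $\|V\|_4:=(EV^4)^{1/4}\le Cv$.*

The next lemma describes how the weights act on a single power law.

LEMMA 5.3. *Let $1/2<a\le1$. Then*

$$\sum_jk_a(j)^2+P_a(1)^2\sum_jh_a(j)^2\le Cn^2.\tag{5.6}$$

*Let either $u=k_a$ and $r=\rho$, or $u=P_a(1)(1-h_a)$ and $r(z)=\rho(z)/(z-1)$. For $w>1$ put $N_w=n^{(2a-w)_+/(2a)}$. Then, with $C$ independent of $w$,*

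$$\sum_ju(j)^2j^{-2w}\le CN_w^2,\tag{5.7}$$

$$\Big|\sum_ju(j)j^{-w}-P_a(w)r(w)\mathbf 1\{w<b\}\Big|\le CN_w.\tag{5.8}$$

PROOF. By (3.1), both $k_a(x)$ and $P_a(1)h_a(x)$ have the form $x^{-1/2}A(\ln x)$, where $A$ satisfies Lemma 5.2 with $N=Cn$. This proves (5.6). It also shows that $u$ is bounded on $[1,\infty)$, so the sum in (5.8) converges absolutely.

Move the contours in (3.1) to the right, crossing the pole at $1$ in the case of $h_a$. In both cases,

$$u(x)=\frac1{2\pi i}\int_{(\sigma)}P_a(z)r(z)x^{z-1}\,dz,\qquad1<\sigma\le b.\tag{5.9}$$

Take $\sigma=\min(w,2a)+1/2$, which lies in $(3/2,b]$. On this line $|P_a|\le N_w$ by Lemma 5.1(ii) and (iii). Hence

$$u(x)x^{-w}=A(\ln x)\,x^{-\lambda},\qquad\lambda=w+1-\sigma\ge1/2,$$

where $A$ satisfies Lemma 5.2 with $N=CN_w$. This gives (5.7). It also gives

$$\Big|\sum_ju(j)j^{-w}-\int_1^\infty u(x)x^{-w}dx\Big|\le\int_1^\infty\big|(u(x)x^{-w})'\big|\,dx\le CN_w\frac{1+\lambda}{\lambda}\le CN_w.$$

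It remains to evaluate the integral, and by continuity from the right we may assume $w\ne b$. Use (5.9) with $1<\sigma<\min(w,b)$, integrate in $x$, and move the contour to the right line. We obtain

$$\int_1^\infty u(x)x^{-w}dx=P_a(w)r(w)\mathbf 1\{w<b\}+\frac1{2\pi}\int\frac{P_a(b+iy)\,r(b+iy)}{\delta-iy}\,dy,$$

where $\delta=w-b$. The function $P_a(b+iy)$ is even in $y$ and bounded by $1$. Averaging over $y$ and $-y$ therefore bounds the last integral in absolute value by

$$\int\frac{|\delta|\,|\operatorname{Re}r(b+iy)|+|y|\,|\operatorname{Im}r(b+iy)|}{\delta^2+y^2}\,dy.$$

This is at most $C$, uniformly in $\delta$, because $|r(b+iy)|\le C$ and $|\operatorname{Im}r(b+iy)|\le C\min(|y|,e^{-y^2})$. Since $N_w\ge1$, (5.8) follows. □

Now fix $\Pi\in\mathscr M(\alpha,Q)$ and define

$$m(a)=1+\int n^{U_a(w)}\mu(dw),\qquad\Delta_a=T_a-F-\Lambda_n.$$

By Lemma 5.1(iv), $m$ is nondecreasing on $(1/2,1]$. We always have $m(a)\le1+Q^2n$, and $m(a)\le1+Q^2$ if $a\le\alpha$.

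LEMMA 5.4. *For $1/2<a\le1$ and $x\ge1$,*

$$\|\Delta_a\|_4\le Cn^{-\kappa(a)}m(a)+Cn^{-1+1/(4\alpha)},\tag{5.10}$$

$$\tfrac12m(a)-Cm(a)^{3/4}\le ES_a\le Cm(a),\tag{5.11}$$

$$\Pr\big(|S_a-ES_a|\ge xm(a)^{3/4}\big)\le2e^{-cx}.\tag{5.12}$$

PROOF. The lower bound in (5.1) and $a\le1$ give $N_w\le n^{3U_a(w)/4}$. By Hölder's inequality, $\int N_w\,\mu(dw)\le Cm(a)^{3/4}$. Integrate (5.8) with respect to $\mu$, and apply Minkowski's inequality to (5.7). For both choices of $(u,r)$ this yields

$$\sum_ju(j)\tau_j^2=\int_{w<b}P_a(w)r(w)\,\mu(dw)+O(m(a)^{3/4}),\tag{5.13}$$

$$\sum_ju(j)^2\tau_j^4\le Cm(a)^{3/2}.\tag{5.14}$$

Since $|r|\le C$ on $[2\alpha,b]$, the right side of (5.13) is $O(m(a))$.

Take $u=k_a$. Then the left side of (5.13) is $ES_a$. The integrand is at least $n^{U_a(w)}/2$ for $w\le2a$ and is bounded for $2a<w<b$. This proves (5.11). Next, $\|X_j\|_\psi\le C(\tau_j^2+n^{-1})$. Hence (5.12) follows from (5.6), (5.14) and Proposition 5.1.

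For (5.10), write $h_j=h_a(j)$ and $\Delta_a=\sum_jV_j$, where

$$V_j=-(1-h_j)(\theta_j^2+2n^{-1/2}\theta_je_j)+n^{-1}h_j(e_j^2-1).$$

Recall that $P_a(1)\ge n^{\kappa(a)}/2$. By (5.13),

$$|E\Delta_a|=\Big|\sum_j(1-h_j)\tau_j^2\Big|\le Cn^{-\kappa(a)}m(a).$$

The $V_j$ are independent. Treating the cases $\tau_j^2\ge1/n$ and $\tau_j^2<1/n$ separately, we find

$$\begin{aligned}\|V_j\|_\psi^2&\le C\big[(1-h_j)^2(\tau_j^4+n^{-1}\tau_j^2)+n^{-2}h_j^2\big]\\&\le C\big[(1-h_j)^2\tau_j^4+n^{-2}h_j^2+n^{-1}\min(\tau_j^2,n^{-1})\big].\end{aligned}$$

By (5.14) and (5.6), the first two terms sum to at most $Cn^{-2\kappa(a)}m(a)^2$. Since $\tau_j^2\le Q^2j^{-2\alpha}$, the third sums to at most $Cn^{-2+1/(2\alpha)}$. Proposition 5.1 now gives (5.10). □

PROOF OF THEOREM 3.1. Consider the nonrandom set

$$G=\{a\in\mathscr A_n:\ \alpha-2/\ell\le a\le1-1/\ell,\ \ m(a+1/\ell)\le\ell^8\}.$$

We first show that

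$$\Pr(\hat a\notin G)\le C\ell e^{-c\ell^2}.\tag{5.15}$$

Let $a_0$ be the largest point of $\mathscr A_n$ not exceeding $\alpha$. For large $n$, $a_0-1/\ell\in\mathscr A_n$. Since $m(a_0)\le1+Q^2$, (5.11) and (5.12) give $\Pr(S_{a_0}>\ell^2)\le2e^{-c\ell^2}$. Outside this event the set in (3.3) is nonempty and $\hat a\ge\alpha-2/\ell$.

On the other hand, suppose $a\in\mathscr A_n$ has $m(a)>\ell^8$. Then $ES_a-\ell^2\ge m(a)/4$ by (5.11), so

$$\Pr(S_a\le\ell^2)\le2\exp\{-cm(a)^{1/4}\}\le2e^{-c\ell^2}.$$

A union bound over the at most $\ell$ grid points proves (5.15).

Next we show that

$$n^{-\kappa(a)}m(a)\le Cn^{-\kappa(\alpha)}e^{-c\ell(a-\alpha)},\qquad a\in G.\tag{5.16}$$

Without the factor $m(a)$ this inequality holds, because $\kappa'\ge c$ and $\kappa$ is Lipschitz near $\alpha$. To include the factor, we distinguish two cases.

If $a>\alpha+\ell^{-1/2}$, then $\ell(a-\alpha)>\ell^{1/2}$. The factor $m(a)\le\ell^8$ is then absorbed by halving $c$.

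If $a\le\alpha+\ell^{-1/2}$, let $2\alpha\le w<2a$. For $a\le a'\le a+1/\ell$ we have $2a'-w\le4\ell^{-1/2}$. Lemma 5.1(iv) then gives

$$\ell\,[U_{a+1/\ell}(w)-U_a(w)]\ge c\ell^{1/4}.$$

The part of $\mu$ on $[2a,\infty)$ contributes at most $Q^2$ to $m(a)$. Consequently

$$m(a)\le1+Q^2+e^{-c\ell^{1/4}}m(a+1/\ell)\le1+Q^2+\ell^8e^{-c\ell^{1/4}}\le C.$$

This completes the proof of (5.16).

Finally, by the Cauchy–Schwarz inequality,

$$E\Delta_{\hat a}^2\le\sum_{a\in G}\|\Delta_a\|_4^2+\Pr(\hat a\notin G)^{1/2}\sum_{a\in\mathscr A_n}\|\Delta_a\|_4^2.$$

The second term is at most $Cn^2\ell^{3/2}e^{-c\ell^2}$, which is smaller than any power of $n$. In the first term, the numbers $\ell(a-\alpha)$ are at least $-2$ and differ by integers. So (5.10) and (5.16) give a geometric series, and

$$\sum_{a\in G}\|\Delta_a\|_4^2\le Cn^{-2\kappa(\alpha)}+C\ell\,n^{-2+1/(2\alpha)}.$$

By (5.2) the last term is $o(n^{-2\kappa(\alpha)})$. All bounds are uniform in $\Pi$, so (3.4) follows. □

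PROOF OF THEOREM 4.1. Put $I_J=\sum_{J\le j<2J}\theta_j^2$, $B_J=\sum_{j\ge J}\theta_j^2$ and $J_1=\max\mathscr J$. Note that

$$\hat F(n,J)-F-\Lambda_n=-B_J-2n^{-1/2}\sum_{j\ge J}\theta_je_j+n^{-1}\sum_{j<J}(e_j^2-1).$$

In both settings of the theorem, the right side has bounded fourth moment for $J\le n^2$. Since $\tilde F_n$ lies in (4.1), we get $\|\tilde F_n-F-\Lambda_n\|_4\le C\ell$. Events of probability $O(n^{-6})$ thus contribute $O(\ell^2n^{-3})$ to the risk and may be discarded.

Condition on $\theta$. A Gaussian term with variance $4I/n$ is at most $C(I\ell/n)^{1/2}\le I/2+C\ell/n$ in absolute value, except with probability $n^{-7}$. By Proposition 5.1, a sum of at most $J$ terms $(e_j^2-1)/n$ is at most $C(s_J+\ell/n)$ in absolute value, with the same exceptional probability. These constants are absolute, and $\ell/n\le s_J$ on $\mathscr J$. Hence, for a large absolute $K$, with probability at least $1-n^{-6}$ we have for all $J\in\mathscr J$

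$$|\hat I_J-I_J|\le\tfrac12I_J+Ks_J,\qquad|\hat F(n,J)-F-\Lambda_n|\le2B_J+Ks_J.\tag{5.17}$$

On this event, provided $I_{J_1}\le Ks_{J_1}/2$, the set defining $\hat J$ is nonempty and

$$I_J\le6Ks_J\quad(J\in\mathscr J,\ J\ge\hat J),\qquad I_{\hat J/2}\ge\tfrac23Ks_{\hat J/2}\quad\text{if }\hat J>\min\mathscr J.\tag{5.18}$$

First let $\theta\in H(\alpha,Q)$ with $\alpha\le1$. Then $I_J\le Q^2J^{1-2\alpha}$, and the proviso holds because $s_{J_1}\to\infty$. The number $J^*=(n^2/\ell)^{1/(4\alpha-1)}$ solves $J^{1-2\alpha}=s_J$ and lies between $\min\mathscr J$ and $J_1$. The second part of (5.18) gives $\hat J\le CJ^*$. The first part gives, with sums over powers of two,

$$B_{\hat J}\le\sum_{J\le J^*}6Ks_J+\sum_{J>J^*}Q^2J^{1-2\alpha}\le Cs_{J^*}.$$

By (5.17), every point of (4.1) is therefore within $Cs_{J^*}$ of $F+\Lambda_n$. Since $s_{J^*}^2=(\ell/n^2)^{\gamma(\alpha)}$, this proves (4.2).

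Now let $\Pi\in\mathscr M(\alpha,Q)$ with $\alpha\ge\alpha_0$. Both $\tau_{2j}^2$ and $\tau_{2j+1}^2$ are at most $2^{-2\alpha_0}\tau_j^2$. Hence $EI_{2J}\le2^{1-2\alpha_0}EI_J$, and so $EB_J\le C_0EI_J$. This is a version in mean of the polished tail condition of Szabó, van der Vaart and van Zanten (2015).

Splitting $\mu$ at $w=4$ gives $\tau_J^2\le16EI_J/J+Q^2J^{-4}$. Thus, uniformly in $\Pi$ and $J\in\mathscr J$,

$$\ell\tau_J^2=o(1)(EI_J+s_J).$$

Also $\sum_{j\ge J}\tau_j^4\le C_0\tau_J^2EI_J$. By Proposition 5.1, with probability at least $1-n^{-6}$, for all $J\in\mathscr J$ both $I_J$ and $B_J$ differ from their means by at most

$$C\big[(\ell\tau_J^2EI_J)^{1/2}+\ell\tau_J^2\big]=o(1)(EI_J+s_J).$$

On this event $I_J\ge EI_J/2-s_J$ and $B_J\le2C_0EI_J+s_J$. In particular $I_{J_1}\le2s_{J_1}$, so (5.18) applies and

$$B_{\hat J}\le4C_0(I_{\hat J}+s_{\hat J})+s_{\hat J}\le29C_0Ks_{\hat J}.$$

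By (5.17), $F+\Lambda_n$ then belongs to the interval (4.1). Projection on that interval cannot increase the distance to $F+\Lambda_n$, so

$$|\tilde F_n-F-\Lambda_n|\le|\hat F_n-F-\Lambda_n|.$$

Theorem 3.1 completes the proof. □
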